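# SPARSITY BOUNDS FOR IDEAL BLOCK DIAGONAL PRECONDITIONERS OF UNREDUCED KKT AND SADDLE POINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite block diagonal preconditioner for a saddle point matrix is called ideal if the preconditioned condition number is bounded independently of the data. The known ideal preconditioners can be far denser than the matrix itself. We determine how much of this density is unavoidable, in the worst case, when the preconditioner is assembled explicitly.

For the unreduced KKT matrix of a convex quadratic program, with $\nu$ nonzeros, the answer is of order $\nu^{4/3}$. At every interior iterate, $2\nu^{4/3}$ nonzeros suffice for condition number at most 6. On a family of programs, every such preconditioner with at most a small constant times $\nu^{4/3}$ nonzeros has unbounded condition number along the central path. For general saddle point matrices of order $N$ with two semidefinite diagonal blocks, order $N^2/\log^2N$ nonzeros can be necessary, even with at most 16 nonzeros per row. Finally, if the entries of the preconditioner are confined to graph distance $d\ge2$, the best condition number that can be guaranteed for all such matrices of condition number at most $\kappa$ is of order $1+\sqrt\kappa/d$.

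**Key words.** convex quadratic programming, interior point methods, saddle point matrices, augmented preconditioners, sparsity, lower bounds

## 1. Introduction

Most of the work in an Interior Point (IP) method goes into a sequence of sparse indefinite linear systems. When these are solved iteratively, the preconditioner has to remain effective as the iterates approach the boundary, and it has to be sparse enough to be stored. This paper studies the extent to which the two requirements are compatible.

Consider the convex quadratic programming (QP) problem

$$\min_x\ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx=b,\ x\ge0,\tag{1.1}$$

with $H\in\mathbb R^{n\times n}$ symmetric positive semidefinite (SPSD) and $J\in\mathbb R^{m\times n}$ of rank $m<n$. At a primal-dual iterate with $x,z>0$, the symmetrized Newton equations have the *unreduced* coefficient matrix

$$K_3=\left[\begin{array}{c|cc}H&J^T&-Z^{1/2}\\\hline J&0&0\\-Z^{1/2}&0&-X\end{array}\right],\qquad X=\operatorname{diag}(x),\quad Z=\operatorname{diag}(z),\tag{1.2}$$

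whose spectrum is analyzed in [10, 15]. With the partition shown, $K_3$ is an instance of a nonsingular saddle point matrix $M$, which we pair with a symmetric positive definite (SPD) matrix $P$:

$$M=\begin{bmatrix}F&G^T\\G&-C\end{bmatrix},\quad F,C\ \text{SPSD},\qquad P=\begin{bmatrix}P_1&0\\0&P_2\end{bmatrix}.\tag{1.3}$$

Throughout, *preconditioner* means an SPD matrix of this form. As in [15], a choice of $P$ is *ideal* if the condition number of the preconditioned matrix has a bound that does not involve the data.

For $C=0$ there are two classical ideal choices. One uses the Schur complement $GF^{-1}G^T$ [16], and the other uses the augmented block $F+G^TW^{-1}G$ [11, 17]. Morini, Simoncini and Tani [15] extended the second to $C\neq0$, and hence to $K_3$. They close their analysis by warning that the augmented block may lose the sparsity of its terms.

Indeed, if $M$ has $\nu$ nonzeros, one dense column of $G$ can give the first choice order $\nu^2$ nonzeros, and one dense row can do the same to the second. Bradley and Greif [6], building on [8], limit the fill by augmenting with only some rows, but their ideal preconditioner retains a full Schur complement. Ideal preconditioners for matrices with more blocks are studied in [3, 5, 20], and Zulehner [21] characterizes the block diagonal norms that give parameter-independent bounds. Greenbaum and Rodrigue [9] studied optimal preconditioners with a prescribed pattern for definite model problems. We know of no lower bound on the number of nonzeros that applies to all ideal preconditioners.

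We therefore ask: *how many nonzeros does an ideal preconditioner need?* For a definite matrix the question is trivial, since the matrix is its own ideal preconditioner. For saddle point matrices we prove the following.

1. For $K_3$, the worst-case number is of order $\nu^{4/3}$ (Theorems 3.1 and 3.3). The lower bound allows any pattern and any values, chosen anew at each iterate.
2. For general $M$ of order $N$ with at most 16 nonzeros per row, more than $N^2/(8\log_2N)^2$ nonzeros can be necessary (Theorem 4.1). When $C=0$ and the rows of $M$ have bounded length, augmentation needs only $O(N)$.
3. For general $M$ of condition number at most $\kappa$, and preconditioners with level of fill $d\geq 2$, the optimal worst-case condition number is $1+\sqrt\kappa/d$ up to absolute constants (Theorem 4.3).

These results count the entries of the assembled matrix $P$. They do not restrict preconditioners that are applied implicitly or are not block diagonal.

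Section 2 collects two tools. Section 3 treats $K_3$, and Section 4 treats general $C$. Section 5 contains our conclusions.

**Notation.** The symbol $\|\cdot\|$ denotes the 2-norm, and $\|u\|_B^2=u^TBu$ for $B$ SPSD. We write $\operatorname{nnz}(B)$ for the number of nonzeros of $B$, $\Lambda(B)$ for its spectrum, and $A\succeq B$ if $A-B$ is SPSD. The vector of ones in $\mathbb R^n$ is $1_n$, the coordinate vectors are $e_i$, and $(u,v)$ is the concatenation of two column vectors. We set

$$\kappa_P(M)=\frac{\max\{|\theta|:\theta\in\Lambda(P^{-1}M)\}}{\min\{|\theta|:\theta\in\Lambda(P^{-1}M)\}},\qquad\kappa(M)=\kappa_I(M).$$

We call $P$ *normalized* if $P^{-1}M$ has spectral radius one. Normalizing by a scalar changes neither $\kappa_P(M)$ nor the pattern of $P$.

## 2. Preliminaries

Let $F$ and $C$ have orders $n_1$ and $n_2$. The quadratic form of $M$ is nonnegative on the first block of coordinates and nonpositive on the second. Since $M$ is nonsingular, both $M$ and $P^{-1}M$ have $n_1$ positive and $n_2$ negative eigenvalues. The next two lemmas are variants of the conditions in [21], in the form that we need.

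**Lemma 2.1.** *For $\theta>0$ let*

$$\Phi(\theta)=F+G^T(C+\theta P_2)^{-1}G-\theta P_1 .$$

*The positive eigenvalues of $P^{-1}M$ are all at least $\theta$ if and only if $\Phi(\theta)\succeq0$. They are all at most $\theta$ if and only if $\Phi(\theta)\preceq0$.*

*Proof.* The matrix $M-\theta P$ is congruent to $\operatorname{diag}(\Phi(\theta),-C-\theta P_2)$. So the number of eigenvalues of $P^{-1}M$ that are $\ge\theta$ (respectively $>\theta$) equals the number of nonnegative (respectively positive) eigenvalues of the $n_1\times n_1$ matrix $\Phi(\theta)$. □

All our lower bounds come from the following necessary conditions.

**Lemma 2.2.** *Let $P$ be normalized and $\gamma=\kappa_P(M)$. Then:*

*i) $|v^TGu|\le\|u\|_{P_1}\|v\|_{P_2}$ for all $u,v$;*

*ii) if $Gu=Cv$, then $\|u\|_{P_1}^2\le\gamma(\|u\|_F^2+\|v\|_C^2)$;*

*iii) if $G^Tv=Fu$, then $\|v\|_{P_2}^2\le\gamma(\|u\|_F^2+\|v\|_C^2)$.*

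*Proof.* The matrix $P_2^{-1/2}GP_1^{-1/2}$ is a block of $P^{-1/2}MP^{-1/2}$, which has norm one. This gives (i). By Lemma 2.1, $u^T\Phi(1/\gamma)u\ge0$, and (ii) follows from $C(C+P_2/\gamma)^{-1}C\preceq C$. Statement (iii) is (ii) for $-M$ with the two blocks exchanged. □

We also record that if $(u,v)$ is a unit eigenvector of $M$ with eigenvalue $\theta$, then

$$u^TFu+v^TCv=\theta(\|u\|^2-\|v\|^2)\le|\theta|.\tag{2.1}$$

This identity does not require $M$ to be nonsingular.

## 3. Sparsity bounds for $K_3$

In this section

$$F=H,\qquad G=\begin{bmatrix}J\\-Z^{1/2}\end{bmatrix},\qquad C=\begin{bmatrix}0&0\\0&X\end{bmatrix},$$

and $\nu=\operatorname{nnz}(K_3)=\operatorname{nnz}(H)+2\operatorname{nnz}(J)+3n$. The two block orderings considered in [15] induce the same partition of the variables, so the results apply to both. We write $\Theta=X^{-1}Z$ and $\widetilde H=H+\Theta$.

### 3.1. An ideal preconditioner with $O(\nu^{4/3})$ nonzeros

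We augment with the short rows of $J$ and use a Schur complement for the long ones. Treating dense rows separately is an established technique, see, e.g., [18], and the resulting matrix is close to the nested Schur complement preconditioners of [5, 20]. What matters here is the threshold between short and long rows, which Section 3.2 shows to be optimal in order.

**Theorem 3.1.** *Let $x,z>0$. Order the constraints so that $J^T=[J_1^T\ \ J_2^T]$, where $J_1$ consists of the rows with at most $\nu^{1/3}$ nonzeros; either part may be empty. For $0<\delta\le\frac15\lambda_{\min}(J\widetilde H^{-1}J^T)$ define*

$$P_1=\widetilde H+\delta^{-1}J_1^TJ_1,\qquad S=J_2P_1^{-1}J_2^T,\qquad W=\operatorname{diag}(\delta I,S),\qquad P=\operatorname{diag}(P_1,W,X).$$

*Then $\operatorname{nnz}(P)\le2\nu^{4/3}$ and*

$$\Lambda(P^{-1}K_3)\subseteq\left[-2,-\tfrac13\right]\cup\left[\tfrac12,2\right].$$

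*In particular, $\kappa_P(K_3)\le6$.*

*Proof.* Since $\operatorname{nnz}(J)\le\nu/2$, we have $\operatorname{nnz}(J_1^TJ_1)\le\nu^{4/3}/2$, and $J_2$ has at most $\nu^{2/3}/2$ rows. Hence $\operatorname{nnz}(S)\le\nu^{4/3}/4$. The remaining terms contribute at most $\operatorname{nnz}(H)+2n+m\le\nu$ entries, which proves the count.

Let $R=J^TW^{-1}J$. From $J_2^TS^{-1}J_2\preceq P_1$ we get

$$\delta^{-1}J_1^TJ_1\preceq R\preceq\delta^{-1}J_1^TJ_1+P_1.\tag{3.1}$$

Here $\Phi(\theta)=H+\Theta/(1+\theta)+R/\theta-\theta P_1$, so (3.1) gives $\Phi(1/2)\succeq0\succeq\Phi(2)$. Lemma 2.1 yields the positive interval.

The trailing block of $K_3+2P$ is $\operatorname{diag}(2W,X)$, and its Schur complement is $H+2P_1-R/2-\Theta\succeq P_1/2$. Thus all eigenvalues exceed $-2$.

Now let $0<\theta<1$. Eliminating the third block and then the first shows that $K_3+\theta P$ is congruent to

$$\operatorname{diag}\left(U,\ \theta W-JU^{-1}J^T,\ -(1-\theta)X\right),\qquad U=H+\theta P_1+\frac{\Theta}{1-\theta}.$$

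Therefore all $n+m$ negative eigenvalues are at most $-\theta$ provided that

$$JU^{-1}J^T\succeq\theta W.\tag{3.2}$$

We verify this for $\theta=1/3$. We use the standard identity

$$\left(J(Y+J^TDJ)^{-1}J^T\right)^{-1}=(JY^{-1}J^T)^{-1}+D,\qquad Y\text{ SPD},\ D\text{ SPSD}.\tag{3.3}$$

Let $\Sigma=(J\widetilde H^{-1}J^T)^{-1}$, so that $\Sigma\preceq I/(5\delta)$, and let $E=\operatorname{diag}(I,0)$ be partitioned like $W$. By (3.3), $S$ is the trailing block of $(\Sigma+E/\delta)^{-1}$. Hence, for $v=(v_1,v_2)$,

$$v_2^TS^{-1}v_2=\min_a\left(\|(a,v_2)\|_\Sigma^2+\|a\|^2/\delta\right).$$

With the minimizing $a$, the triangle and Cauchy–Schwarz inequalities give

$$\|v\|_\Sigma\le\|(a,v_2)\|_\Sigma+\frac{\|a\|+\|v_1\|}{\sqrt{5\delta}}\le\sqrt{\tfrac75}\ \|v\|_{W^{-1}}.$$

Finally, $U\preceq\frac{11}6\widetilde H+\frac1{3\delta}J^TEJ$, so a second use of (3.3) gives

$$(JU^{-1}J^T)^{-1}\preceq\tfrac{11}6\Sigma+\tfrac1{3\delta}E\preceq\left(\tfrac{77}{30}+\tfrac13\right)W^{-1}\preceq3W^{-1}.$$

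This is (3.2). □

### 3.2. A matching lower bound

We construct programs for which neither augmentation, nor a Schur complement, nor any other choice of the two blocks is cheaper in order of magnitude. We need a sparse matrix whose null space is large but contains no nonzero sparse vector. The following lemma is a known property of expander matrices [4, 19]; the Appendix gives a proof with our constants.

**Lemma 3.2.** *Let $\alpha=2^{-19}$ and let $m$ be a multiple of 16. There is a matrix $A\in\{0,1\}^{(m/2)\times m}$, with 8 ones in each column and 16 in each row, such that $\|Ap\|_1\ge4\|p\|_1$ for every $p$ with at most $\alpha m$ nonzeros.*

Let $q$ be a multiple of 4, $m=q^2$, $n=q^3$ and $\varepsilon\ge0$. Consider (1.1) with

$$H=I_q\otimes A^TA+\varepsilon I_n,\qquad J=[I_m\ \cdots\ I_m],\qquad b=J1_n,\qquad c=-H1_n.\tag{3.4}$$

The feasible set is a product of simplices. The central path, defined by $Jx=b$, $J^Ty+z-Hx=c$ and $Xz=\mu1_n$, is

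$$x=1_n,\qquad y=-\mu1_m,\qquad z=\mu1_n.\tag{3.5}$$

Each row of $H$ has at most 121 nonzeros, so $n\le\nu\le126n$.

**Theorem 3.3.** *Let $K_3$ be the matrix of problem (3.4) at the point (3.5), with $\mu>0$. Every preconditioner with $\operatorname{nnz}(P)\le2^{-22}n^{4/3}$ satisfies*

$$\kappa_P(K_3)\ge\frac2{\sqrt{n(\mu+\varepsilon)}}.$$

For $\varepsilon=0$ the bound is $2/\sqrt{x^Tz}$, so it diverges as the duality gap closes. For $\varepsilon>0$ the problem is strictly convex and has no active bounds, so the limit of $K_3$ is nonsingular. Since $\varepsilon$ may be arbitrarily small, assuming nondegeneracy does not restore a data-independent bound. The factor $2^{-22}$ is not optimized: the theorem settles the exponent, but it has content only for very large $n$.

The product structure in (3.4), and the use of equivalent vectors with disjoint supports, are borrowed from quantum error-correcting codes [1, 7]. No result from that theory is needed.

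*Proof.* Normalize $P$, and put $\gamma=\kappa_P(K_3)$ and $\eta=\mu+\varepsilon$. Let $W$ now denote the leading $m\times m$ block of $P_2$. The hypothesis reads $\operatorname{nnz}(P)\le\alpha m^2/8$. We show that sparsity of $P_1$ forces a diagonal entry of $W$ to be large, while sparsity of $W$ forces the same entry to be small.

*Step 1: a subspace on which $P_1$ is small.* Partition $P_1$ into blocks of order $m$. There are $q(q-1)\ge m/2$ off-diagonal blocks, so one of them, say $(P_1)_{jl}$, has at most $\alpha m/4\le m/8$ nonzeros. Its rank is then at most $m/8$, and

$$\mathcal E=\ker(A)\cap\ker((P_1)_{jl})\qquad\text{satisfies}\qquad\dim\mathcal E\ge3m/8.$$

For $h\in\mathcal E$, the vectors $u_j=e_j\otimes h$ and $u_l=e_l\otimes h$ are $P_1$-orthogonal. Their difference $u$ satisfies $Ju=0$ and $u^THu=\varepsilon\|u\|^2$. Moreover, $Gu=Cv$ for $v=(0,-\sqrt\mu\,u)$. Lemma 2.2(ii) gives

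$$\|u_j\|_{P_1}^2\le\|u\|_{P_1}^2\le2\gamma\eta\|h\|^2.\tag{3.6}$$

*Step 2: a sparse column of $W$ with a large diagonal entry.* Let $\Pi$ be the orthogonal projector onto $\mathcal E$. Its diagonal entries lie in $[0,1]$ and sum to at least $3m/8$. At most $m/8$ columns of $W$ have more than $\alpha m$ nonzeros. Hence there is an index $i$ such that $We_i$ has at most $\alpha m$ nonzeros and $\Pi_{ii}\ge1/4$.

Take $h=\Pi e_i$, so that $h_i=\|h\|^2=\Pi_{ii}$. For $v=(e_i,0)$ we have $v^TGu_j=h_i$. Lemma 2.2(i) and (3.6) give $\Pi_{ii}^2\le2\gamma\eta\,\Pi_{ii}W_{ii}$, and therefore

$$W_{ii}\ge\frac1{8\gamma\eta}.\tag{3.7}$$

*Step 3: an upper bound for the same entry.* Let $h\in\mathbb R^m$ now be arbitrary, and set $H_0=I_q\otimes A^TA$, $\bar h=1_q\otimes h$ and $v=(A^TAh,0)$. Then $Cv=0$ and $G^Tv=H_0\bar h$. Put $u=\bar h$ if $\varepsilon=0$, and $u=H^{-1}H_0\bar h$ otherwise. In both cases

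$$Hu=G^Tv,\qquad u^THu\le\bar h^TH_0\bar h=q\|Ah\|^2.$$

By Lemma 2.2(iii), $s^TAWA^Ts\le\gamma q\|s\|^2$ for every $s$ in the range of $A$. The matrix $AWA^T$ vanishes on the orthogonal complement of this range, so $\|AW^{1/2}\|^2\le\gamma q$. Applying Lemma 3.2 to the sparse vector $We_i$, we obtain

$$4W_{ii}\le\|AWe_i\|_1\le\sqrt{m/2}\ \|AW^{1/2}\|\,\|W^{1/2}e_i\|\le\sqrt{\gamma nW_{ii}/2}.$$

Thus $W_{ii}\le\gamma n/32$. Together with (3.7), this gives $\gamma^2\ge4/(n\eta)$. □

**Remark 3.4.** The power of $\mu$ in Theorem 3.3 is exact. Let $\varepsilon=0$ and $\mu\le1$, and take $P=\operatorname{diag}(H+\mu I_n,I_m,I_n)$, which has at most $\nu$ nonzeros. Then $\Phi(1/2)\succeq0$. Condition (3.2) holds with $W=I_m$ and $\theta=1/200$, because $\|H\|\le128$ and $JJ^T=qI_m$. Also $\|P^{-1/2}K_3P^{-1/2}\|\le2+\sqrt{q/\mu}$. So $\nu$ nonzeros already achieve growth of order $\mu^{-1/2}$, and no budget below the threshold of Theorem 3.3 improves this order.

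**Remark 3.5.** Both theorems also hold for the reduced matrix, that is, for $F=\widetilde H$, $G=J$ and $C=0$. In Theorem 3.1, drop the third block, and in the eigenvalue estimates replace $(H,\Theta)$ by $(\widetilde H,0)$. In Theorem 3.3, use $v=0$ in Step 1 and $u=\widetilde H^{-1}H_0\bar h$ in Step 3.

## 4. Saddle point matrices with a general (2,2) block

The augmented preconditioners of [15] are ideal for every SPSD matrix $C$, not only for the diagonal one in $K_3$. We now show that sparsity behaves very differently in this generality.

### 4.1. Almost quadratically many nonzeros can be necessary

Let $k\ge2$ be a power of two, and identify $p\in\mathbb C^k$ with a polynomial of degree less than $k$. The radix-2 fast Fourier transform evaluates $p$ at the $2k$-th roots of unity $\omega_1,\dots,\omega_{2k}$. Counting its zero-padded input and its output, it produces $s=2k\log_2(4k)$ values. We collect them in a vector $Vp\in\mathbb C^s$, and note that the entries of $V$ are algebraic numbers.

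Let $Bu=0$ be the linear system consisting of the butterfly relations and the zero padding, so that $\ker(B)=\operatorname{range}(V)$. Each relation involves at most three values, and each value occurs in at most three relations.

Let $\ell_1,\dots,\ell_{2k}$ be the Lagrange polynomials of the nodes $\omega_j$, and let $t=\exp(1+\mathrm i)$. Write $u_{[j]}$ for the $j$th output coordinate of $u\in\mathbb C^s$. Identifying $\mathbb C^s$ with $\mathbb R^{2s}$, define real symmetric matrices $F$ and $G_0$ by

$$u^TFu=\|Bu\|^2,\qquad v^TG_0u=\operatorname{Re}\sum_j\ell_j(t)\,u_{[j]}v_{[j]},$$

and set

$$M_g=\begin{bmatrix}F&gG_0\\gG_0&-F\end{bmatrix},\qquad0<g\le1.\tag{4.1}$$

This matrix has order $N=8k\log_2(4k)$. Each of its rows has at most 14 nonzeros from $F$ and 2 from $G_0$. Since interpolation is exact for a product of two polynomials of degree less than $k$,

$$v^TG_0u=\operatorname{Re}\big(p(t)\,r(t)\big)\qquad\text{for }u=Vp,\ v=Vr.\tag{4.2}$$

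**Theorem 4.1.** *The matrices (4.1) are nonsingular, and $\kappa(M_g)\to\infty$ as $g\to0$. There is a constant $c_N>0$, depending only on $N$, such that for every $g\in(0,1]$ and every preconditioner with $\operatorname{nnz}(P)\le N^2/(8\log_2N)^2$,*

$$\kappa_P(M_g)\ge c_N\sqrt{\kappa(M_g)}.$$

The idea is that the product $p(t)r(t)$ has the sparse representation (4.2), whereas a positive definite block would have to represent $|p(t)|^2$, which has none. Transcendental entries are a familiar device for such lower bounds [14]. We use the Lindemann–Weierstrass theorem [2, Theorem 1.4]: *the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.* The proof gives no estimate of $c_N$, which may be very small.

*Proof.* Constants in $O(\cdot)$ depend only on $N$. Since $|t|\ne1$, no $\ell_j(t)$ vanishes. So $G_0Vp=0$ implies $p(\omega_j)=0$ for all $j$, and hence $\ker(F)\cap\ker(G_0)=\{0\}$.

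Let $(u,v)$ be a unit eigenvector of $M_g$ with eigenvalue $\theta=O(1)$. By (2.1), $Fu$ and $Fv$ are $O(|\theta|^{1/2})$. By the eigenvalue equations, so are $gG_0u$ and $gG_0v$. The trivial intersection of the null spaces then gives $1=O(|\theta|^{1/2}/g)$. Thus $M_g$ is nonsingular and $\kappa(M_g)=O(g^{-2})$. Its limit as $g\to0$ is nonzero and singular, so $\kappa(M_g)\to\infty$.

The hypothesis implies $\operatorname{nnz}(P)<k^2$. It suffices to prove that $g\,\kappa_P(M_g)$ is bounded away from zero over all such $P$ and all $g$. Suppose instead that $g\gamma\to0$ along a sequence of values $g$ and normalized preconditioners $P$, where $\gamma=\kappa_P(M_g)$.

If $p(t)=0$, then $G_0Vp$ is orthogonal to $\ker(F)$ by (4.2). Hence $gG_0Vp=Fv$ for some $v$ with $\|v\|=O(g\|p\|)$. Lemma 2.2(ii) and (iii) give

$$\|Vp\|_{P_j}^2=O(\gamma g^2\|p\|^2)\qquad\text{if }p(t)=0,\quad j=1,2.\tag{4.3}$$

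Let $p_0$ be the constant polynomial 1. By (4.2) and Lemma 2.2(i), $g\le\|Vp_0\|_{P_1}\|Vp_0\|_{P_2}$. So for each member of the sequence we can choose $j$ with

$$\|Vp_0\|_{P_j}^2\ge g.\tag{4.4}$$

The real quadratic form $\|u\|_{P_j}^2+\|\mathrm iu\|_{P_j}^2$ is invariant under multiplication by $\mathrm i$. It therefore equals $u^*Ru$ for a Hermitian positive definite $R\in\mathbb C^{s\times s}$. An entry of $R$ vanishes whenever the corresponding $2\times2$ block of $P_j$ does, so $\operatorname{nnz}(R)<k^2$. After passing to a subsequence, we may assume that the pattern of $R$ is fixed. Define the $k\times k$ matrix

$$Q=\frac{V^*RV}{p_0^*V^*RVp_0}.$$

Then $p_0^*Qp_0=1$. By (4.3) and (4.4), $p^*Qp=O(\gamma g\|p\|^2)\to0$ whenever $p(t)=0$. Write an arbitrary $p$ as $p(t)p_0+(p-p(t)p_0)$. The triangle inequality for the norm defined by $Q$ gives $p^*Qp\to|p(t)|^2$, that is,

$$Q_{ab}\to\bar t^{\,a}t^b=\exp\big(a+b+\mathrm i(b-a)\big),\qquad0\le a,b<k.$$

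On the other hand, every $Q$ in the subsequence lies in the span of the matrices $V^*e_ie_l^TV$ with $(i,l)$ in the fixed pattern. There are fewer than $k^2$ of them, and their entries are algebraic. Hence there are algebraic numbers $\beta_{ab}$, not all zero, such that $\sum\beta_{ab}Q_{ab}=0$ throughout the subsequence. In the limit,

$$\sum_{a,b}\beta_{ab}\exp\big(a+b+\mathrm i(b-a)\big)=0.$$

The exponents are distinct algebraic numbers, which contradicts the Lindemann–Weierstrass theorem. □

**Remark 4.2.** Theorem 4.1 exhibits an advantage of unreduced formulations. Regarding $B$ as a real matrix, we obtain $M_g$ by eliminating the second block of

$$\left[\begin{array}{cc|c}F&0&gG_0\\0&I&B\\\hline gG_0&B^T&0\end{array}\right].$$

This larger matrix is nonsingular, has rows of bounded length, and has a zero trailing block. Its augmented preconditioner with $W=\delta I$ has $O(N)$ nonzeros, and the preconditioned condition number tends to 1 as $\delta\to0$, see [11] and [15, Theorem 4.1]. Thus an elimination that keeps the matrix sparse raises the size of an ideal preconditioner from $O(N)$ to order at least $N^2/\log^2N$.

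### 4.2. On the level of fill

In practice the pattern of a preconditioner is often derived from the graph of $M$. We say that $P$ has *level $d$* if its $(i,j)$ entry vanishes whenever the distance between $i$ and $j$ in that graph exceeds $d$. For instance, $F+\delta^{-1}G^TG$ has level 2. For such patterns the worst case can be determined up to absolute constants.

**Theorem 4.3.** *Let $d\ge2$ be an integer.*

*i) Every nonsingular $M$ as in (1.3) has a preconditioner of level $d$ with*

$$\kappa_P(M)\le12+\frac{5\sqrt{\kappa(M)}}{d-1}.$$

*ii) For every $\kappa\ge144d^2$ there is such a matrix $M$, with three nonzeros per row and $\kappa(M)\le\kappa$, for which every preconditioner of level $d$ satisfies*

$$\kappa_P(M)\ge\frac{\sqrt\kappa}{12(d-1)}.$$

The construction in (i) combines augmentation with a Chebyshev approximate inverse, as in polynomial preconditioning [13]. For $d=2$ and $\|M\|=1$ it is the inverse-free matrix

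$$\operatorname{diag}(F+w^{-1}G^TG,\ C+wI),\qquad w=(6\kappa(M))^{-1/2},$$

whose shift is balanced as in the splitting method of [12]. Applied to (4.1), it has $O(N)$ nonzeros. So the square root in Theorem 4.1 cannot be improved.

*Proof.* (i) Scale $M$ so that $\|M\|=1$, and write $\kappa=\kappa(M)$. Put

$$j=d-1,\qquad w=\frac1{j\sqrt{6\kappa}},\qquad\rho=1+\frac1{wj^2},\qquad\theta_0=\frac1{5+\rho}=\frac1{6(1+w\kappa)}.$$

Let $T_j$ be the Chebyshev polynomial of degree $j$, and let $\tau=T_j(1+2w)\ge1+2wj^2$. Then

$$\pi(\lambda)=\frac{\tau-T_j(1-2\lambda)}{(\tau-1)(\lambda+w)}$$

is a polynomial of degree $d-2$, and $1\le(\lambda+w)\pi(\lambda)\le\rho$ on $[0,1]$. Define

$$Y=\pi(C),\qquad P_1=F+G^TYG,\qquad P_2=C+wI.$$

The matrices $Y$ and $P_2$ commute, and $P_2^{-1}\preceq Y\preceq\rho P_2^{-1}$. The block $P_1$ is SPD because $\ker(F)\cap\ker(G)=\{0\}$, and $P$ has level $d$. Each of the four blocks of $P^{-1/2}MP^{-1/2}$ has norm at most one, so all eigenvalues have modulus at most 2. Since $2/\theta_0=12+2\sqrt{6\kappa}/j$, it remains to show that they have modulus at least $\theta_0$.

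From $C+\theta_0P_2\preceq(1+\theta_0)P_2$ and $\rho\theta_0(1+\theta_0)\le1$ we get

$$\Phi(\theta_0)\succeq F+\frac{G^TYG}{\rho(1+\theta_0)}-\theta_0P_1\succeq0.$$

This settles the positive eigenvalues.

Suppose that $-\theta$ is an eigenvalue with $0<\theta<\theta_0$ and eigenvector $(u,v)$. With $h=\theta YGu$, the eigenvalue equations are

$$(1+\theta)Fu+G^T(v+h)=0,\qquad Gu-Cv=-\theta P_2v.\tag{4.5}$$

We have $v\ne0$ because $F+\theta P_1$ is SPD, so we may take $\|v\|_{P_2}=1$. Multiplying the two equations by $u^T$ and $v^T$ gives $\theta=a_1+a_2+a_3$, where

$$a_1=\|v\|_C^2,\qquad a_2=(1+\theta)\|u\|_F^2,\qquad a_3=\theta\|Gu\|_Y^2.$$

Now $\|h\|_{P_2}^2\le\rho\theta a_3\le a_3$, and hence $\|v+h\|_C^2\le2a_1+2a_3$. By (4.5), Lemma 2.2(iii) applies to the pair $(-(1+\theta)u,\,v+h)$ with the normalized preconditioner $I$. It gives

$$\|v+h\|^2\le\kappa\big((1+\theta)a_2+2a_1+2a_3\big)\le2\kappa\theta.$$

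Consequently,

$$1\le\|v+h\|_{P_2}+\|h\|_{P_2}\le\sqrt{2\theta(1+w\kappa)}+\sqrt\theta\le\sqrt{6\theta(1+w\kappa)}=\sqrt{\theta/\theta_0}<1,$$

a contradiction.

(ii) Let $L$ be the Laplacian of a path with $d$ vertices, let $g=12/\sqrt\kappa\le1/d$, and take

$$F=C=\begin{bmatrix}L&0\\0&L\end{bmatrix},\qquad G=G^T=g\begin{bmatrix}e_1e_1^T&e_de_1^T\\e_1e_d^T&e_de_d^T\end{bmatrix}.$$

The graph of $M$ is a cycle made of four paths, which belong alternately to $F$ and to $C$. Also $\|M\|\le4$.

We first bound $\kappa(M)$. Let $\xi$ be a unit eigenvector with eigenvalue $\theta$. By (2.1), the squared differences of $\xi$ along the edges of the four paths sum to at most $|\theta|$. Let $i$ be an end vertex of one path. Let $\zeta_1,\dots,\zeta_d$ be the entries of $\xi$ on the path linked to $i$, numbered from that link. For some $r<d$ we have $|\zeta_r-\zeta_{r+1}|\le\sqrt{2|\theta|/d}$. Summing the first $r$ eigenvalue equations of that path gives

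$$g\xi_i\pm(\zeta_r-\zeta_{r+1})=\theta(\zeta_1+\dots+\zeta_r),$$

so $g|\xi_i|\le\sqrt{2|\theta|/d}+|\theta|\sqrt d$. Every entry of $\xi$ is within $\sqrt{d|\theta|}$ of an end entry. With $\sigma=\sqrt{|\theta|}/g$ and $dg\le1$, we obtain

$$1\le2\sqrt d\,\|\xi\|_\infty\le2\big((1+\sqrt2)\sigma+\sigma^2\big).$$

This forces $\sigma>1/6$. Hence $M$ is nonsingular and $\kappa(M)\le144/g^2=\kappa$.

Now let $P$ be normalized and of level $d$, with $\gamma=\kappa_P(M)$. Put $u_1=(1_d,0)$ and $u_2=(0,1_d)$. Opposite paths of the cycle are at distance $d+1$, so $u_1$ and $u_2$ are orthogonal with respect to both $P_1$ and $P_2$.

For $f=-(1,2,\dots,d)$ we have $Lf=e_1-e_d$ and $f^TLf=d-1$. Thus $F(u_1-u_2)=0$, and $G(u_1-u_2)=Cv$ with $v=g(f,f)$. Lemma 2.2(ii) and (iii) give

$$\|u_1\|_{P_l}^2+\|u_2\|_{P_l}^2\le2\gamma g^2(d-1),\qquad l=1,2.$$

Choose $a,b\in\{1,2\}$ so that $\|u_a\|_{P_1}^2$ and $\|u_b\|_{P_2}^2$ are both at most $\gamma g^2(d-1)$. Since $u_b^TGu_a=g$, Lemma 2.2(i) yields $g\le\gamma g^2(d-1)$, which is the stated bound. □

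## 5. Conclusions

The loss of sparsity in ideal block diagonal preconditioners is not peculiar to augmentation or to Schur complements, and no choice of the blocks avoids it on all problems. For the KKT matrices of convex quadratic programming, combining the two techniques lowers the worst-case count from order $\nu^2$ to order $\nu^{4/3}$, and this exponent is optimal. With two general semidefinite diagonal blocks, an ideal preconditioner may have to be dense up to logarithmic factors. With level of fill $d\ge2$, the optimal worst-case condition number is of order $1+\sqrt\kappa/d$.

Our lower bound for $K_3$ uses a nondiagonal Hessian, so the optimal exponent for linear programming may be smaller than $4/3$. We also do not know whether the logarithms in Theorem 4.1 can be removed, or whether similar bounds hold for positive definite preconditioners that are not block diagonal.

## Appendix

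*Proof of Lemma 3.2.* Choose eight independent, uniformly random partitions of $\{1,\dots,m\}$ into groups of 16. Let $A$ be the incidence matrix of the resulting $m/2$ groups.

Fix a set of $r\le\alpha m$ indices. For each partition, reveal the positions of these indices one at a time. Given the past, each of the $8r$ steps lands in a group that has already been hit with probability at most $15r/(m-r)\le16r/m$. If the set meets at most $6r$ groups, this happens in at least $2r$ steps, an event of probability at most $2^{8r}(16r/m)^{2r}$. Summing over all sets gives

$$\sum_{1\le r\le\alpha m}\left(\frac{\mathrm em}r\right)^r2^{8r}\left(\frac{16r}m\right)^{2r}\le\sum_{r\ge1}\left(\frac{\mathrm e}8\right)^r<1.$$

So we may fix $A$ such that every set of $r\le\alpha m$ indices meets at least $6r$ groups.

Let $p$ have $r\le\alpha m$ nonzeros, numbered so that $|p_1|\ge\dots\ge|p_r|$. Let $g_i$ be the number of groups whose first index in the support of $p$ is $i$. The triangle inequality in each row gives

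$$\|Ap\|_1\ge\sum_{i=1}^r(2g_i-8)|p_i|.$$

For each $l\le r$ we have $g_1+\dots+g_l\ge6l$, so the first $l$ coefficients sum to at least $4l$. Summation by parts yields $\|Ap\|_1\ge4\|p\|_1$. □
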